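# Aggregation Makes Conditional Dependence Gaussian for Exponentially Many Genes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bulk assay reports gene expression levels summed over $n$ cells. Chu (2004) proved that, for a fixed set of genes with a bounded density or a regular lattice distribution, the conditional dependence among these sums converges to that of a normal vector with the same covariance. We prove a finite-sample version in which the number $k$ of conditioning genes may be exponential in $n$. Suppose the distribution of a cell satisfies a Poincaré inequality with constant $K$ relative to its covariance, and $n\ge9K$. Then the total variation dependence between two sums, given $k$ others, differs in mean from its normal value by at most
$$7\sqrt{K/n}+50\big((k+2)(1-1/K)^n\big)^{1/4}.$$
No density is required. For every $K>1$, the normal limit holds uniformly over this class if and only if $k(1-1/K)^n\to0$, and the order $n^{-1/2}$ cannot be improved. We also prove an upper bound for integer counts.

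## 1 Introduction

Many algorithms for learning a regulatory network decide whether two genes are connected by testing their independence given other genes. With bulk data, the tests are applied to sums over cells. Chu (2004) showed that, as the number of cells grows, the conditional dependence among the sums becomes a function of the covariance matrix alone.

That theorem has no rate, and it holds the number of genes fixed. An assay, however, measures tens of thousands of genes, and a graphical model may condition on nearly all of them. Each additional sum reveals something about the individual cells, so many sums together might reveal the structure that aggregation was supposed to erase. A normal approximation to the joint distribution cannot settle this, because it generally fails once there are many more genes than cells.

In this paper we determine how many genes can be conditioned on. Under a Poincaré inequality, the error is of order $n^{-1/2}$ for exponentially many genes, and we find the exact threshold at which the normal limit breaks down. The bounds allow atoms, such as genes that are silent in most cells. They hold under a condition weaker than the Poincaré inequality, which also gives convergence in mean for every distribution covered by Chu.

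Section 2 introduces the model, and section 3 reviews earlier work. Section 4 gives the upper bounds. Section 5 gives the threshold and a consequence for testing. The proofs are in the appendix.

## 2 Cell model and measure of dependence

Let $W_1,\dots,W_n$ be independent copies of $W=(U,Z)\in\mathbb R^r\times\mathbb R^k$, with nonsingular covariance matrix $\Gamma$. Write
$$d=r+k,\qquad S=(S_U,S_Z)=\sum_{i=1}^n W_i,\qquad \Sigma=n\Gamma .$$
We consider two cases.

- In the *real case*, $W$ need not have a density. The operator $D$ is the gradient, and a test function is a $C^1$ function with bounded gradient.
- In the *lattice case*, $W\in\mathbb Z^d$ and $D_jf(x)=f(x+e_j)-f(x)$. A test function is one for which $Df$ is bounded.

Let $\mathcal N_z$ be the conditional law of the first $r$ coordinates of $N(ES,\Sigma)$, given that the others equal $z$. With $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, define
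$$\delta_n=E\,d_{TV}\big(\mathcal L(S_U\mid S_Z),\ \mathcal N_{S_Z}\big).$$
In the lattice case, $S_U$ is replaced here by $S_U+\zeta$, where the jitter $\zeta$ is independent and uniform on $[-\frac12,\frac12]^r$. Rounding recovers $S_U$, so no information is lost.

Suppose $U=(X,Y)$, where $X$ and $Y$ may be vectors. The quantity studied by Chu is
$$\Delta_n(z)=d_{TV}\big(\mathcal L(S_X,S_Y\mid S_Z=z),\ \mathcal L(S_X\mid S_Z=z)\otimes\mathcal L(S_Y\mid S_Z=z)\big).$$
Let $\Delta_G$ be the same quantity for $\mathcal N_z$. It depends only on $\Gamma$, and it vanishes exactly when the partial covariance of $X$ and $Y$ given $Z$ vanishes. Jitter does not change $\Delta_n$. If two laws are within $\eta$ in total variation, the products of their marginals are within $2\eta$. Hence
$$E|\Delta_n(S_Z)-\Delta_G|\le3\delta_n. \tag{1}$$

Norms of vectors and arrays are Euclidean. Put $\|V\|_2=(E|V|^2)^{1/2}$ and $\operatorname{sd}V=\|V-EV\|_2$. Let $\tilde W=\Gamma^{-1/2}(W-EW)$ and $\tilde D=\Gamma^{1/2}D$. The following conditions, with $K>1$ and $\varepsilon\ge0$, are required for all test functions $f$.

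**Poincaré Condition P$(K)$:**
$$\operatorname{Var}f(W)\le K\|\tilde Df(W)\|_2^2 .$$

**Stein Condition St$(K,\varepsilon)$:**
$$\big|E[\tilde Wf(W)]-E\tilde Df(W)\big|\le\varepsilon\operatorname{sd}f(W)+\sqrt{K-1}\,\operatorname{sd}\tilde Df(W).$$

In the real case, both conditions are invariant under invertible affine maps. Following Chu, and rescaling the spans to 1, we call a lattice distribution *regular* if for each $j$ its support contains two points that differ by $e_j$.

**Proposition 1.** *(a) P$(K)$ implies St$(K,0)$.*

*(b) Suppose $W$ has a nonzero absolutely continuous component, or has a regular lattice distribution. Then for every $\varepsilon>0$ there are $m$ and $K$ such that $W_1+\dots+W_m$ satisfies St$(K,\varepsilon)$.*

In the following models, $K$ need not grow with the number of genes.

1. *Linear models.* Suppose $W$ is an invertible linear image of independent noises, each satisfying P$(K)$. Then $W$ satisfies P$(K)$, by tensorization.

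2. *Nonlinear networks with feedback.* Let $W=F(W)+G$, where $G$ is standard normal and $F$ is $C^1$ and $L$-Lipschitz, with $0<L<1$. Then P$(K)$ holds with $K=(1+L)^2/(1-L)^2$. Indeed, $W$ is a $(1-L)^{-1}$-Lipschitz function of $G$, so $\operatorname{Var}f(W)\le(1-L)^{-2}\|\nabla f(W)\|_2^2$. For a unit vector $v$,
$$\operatorname{sd}(v^TW)\ge\operatorname{Cov}(v^TW,v^TG)=E\,v^T(I-\nabla F)^{-1}v\ge(1+L)^{-1}.$$
For the last step, $w=(I-\nabla F)^{-1}v$ satisfies $|w-v|\le L|w|$, so $2v^Tw\ge1+(1-L^2)|w|^2\ge2/(1+L)$.

3. *Log-concave distributions.* These satisfy P$(K)$ with a universal $K$, by Theorem 1.1 of Bizeul, Klartag and Lehec (2026). We use that result only for this example.

4. *Binary networks.* Suppose $W\in\{0,1\}^d$ has $\Gamma\succeq\lambda I$, and the Gibbs sampler that updates each gene at rate 1 has spectral gap $g$. Since $E\operatorname{Var}(f\mid W_{-j})\le E(D_jf)^2$, the lattice condition P$(K)$ holds for $K\ge1/(g\lambda)$.

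## 3 Earlier work on aggregation and conditional limits

Chu et al (2003) gave linearity conditions under which a conditional independence survives aggregation. Fan et al (2024) and Luo et al (2026) gave criteria for exact preservation among three variables. Chu (2004), Corollaries 1 and 2, obtained pointwise convergence of $\Delta_n$ from local limit theorems for the joint distribution.

Conditional central limit theorems were proved by Steck (1957), Holst (1979), Janson (2001) and Cromwell and Venker (2026). Klein et al (2019) and Dey and Terlov (2023) obtained rates. These results keep the number of conditioning sums fixed.

For the joint distribution, Johnson and Barron (2004) obtained rates in Fisher information and entropy from a Poincaré inequality. Multivariate results include Courtade et al (2019), Deng et al (2026), Maitre (2026), and the preprint arXiv:2612.22618. Barbour et al (2018) give total variation bounds for lattice vectors.

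These joint results do not reach our regime, for two reasons. With independent exponential genes, the joint distance from the normal tends to 1 when $k/n\to\infty$. Also, under P$(K)$ the relative entropy and the Fisher information of $S$ can be infinite for every $n$. We know of no earlier total variation limit theorem that allows exponentially many conditioning sums in this setting.

Some restriction beyond smoothness and moments is necessary. Let $B$ be a fair Bernoulli variable, representing a hidden cell type. With independent standard normal $G',G''\in\mathbb R$ and $G\in\mathbb R^k$, put
$$X=2B-1+G',\qquad Y=2B-1+G'',\qquad Z=\sqrt{1+B}\,G .$$
This distribution has a bounded smooth density and is subgaussian uniformly in $k$. The partial correlation of $X$ and $Y$ is $1/2$, so $\Delta_G$ is a positive constant.

Given $J=\sum_iB_i$, the three sums are independent. By Chebyshev's inequality, rounding $|S_Z|^2/k-n$ recovers $J$ except with probability at most $32n^2/k$. The argument for (1) then gives $E\Delta_n(S_Z)\le96n^2/k$. Under Chu's hypotheses alone, polynomially many genes can therefore destroy the normal limit.

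## 4 Conditional dependence given many sums

Throughout, put
$$q=(1-1/K)^n,\qquad a=2\varepsilon+3\sqrt{K/n},\qquad b=\tfrac32\sqrt q .$$

Conditioning on the exact value of $S_Z$ involves test functions that are arbitrarily rough in $k$ directions. We therefore need an integration by parts formula whose error depends very little on derivatives. The first lemma shows that aggregation makes this dependence exponentially small.

**Lemma 1.** *In either case, suppose $W$ satisfies St$(K,\varepsilon)$ and $n\ge9K$. Then for every test function $f$,*
$$\big|E[\Sigma^{-1/2}(S-ES)f(S)]-E[\Sigma^{1/2}Df(S)]\big|\le a\operatorname{sd}f(S)+b\,\|\Sigma^{1/2}Df(S)\|_2 .$$

The proof uses the Hoeffding decomposition, which Dembo et al (2001) applied to functions of sums. It is also related to the projection method of Johnson and Barron (2004). Here one inequality is iterated through about $n/K$ levels of the decomposition.

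The second lemma shows that a small amount of normal noise changes such a distribution little in total variation.

**Lemma 2.** *Let $V$ be a random vector in $\mathbb R^d$. Let the vector $H$ and the matrix $M$ be square integrable functions of $V$ such that $E[(I-M)\nabla f(V)]=E[Hf(V)]$ for all bounded test functions $f$. If $G$ is an independent standard normal vector, then for all $t>0$,*
$$d_{TV}\big(\mathcal L(V),\mathcal L(V+\sqrt{2t}\,G)\big)\le8\|M\|_2+2\sqrt t\,\|H\|_2 .$$

This is a quantitative relative of the absolute continuity theorem of De Philippis and Rindler (2016). Bate and Weigt (2025) give another quantitative form, and De Philippis et al (2026) use a closely related backward heat flow. The exact threshold in section 5 depends on the constants in Lemma 2 being free of $d$.

**Theorem 1.** *In the real case, suppose $W$ satisfies St$(K,\varepsilon)$ and $n\ge9K$. Then*
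$$\delta_n\le\sqrt r\Big(\varepsilon+\tfrac32\sqrt{K/n}\Big)+14\,(rdq)^{1/4}.$$

Inequality (1) and Proposition 1(a) give the following consequence.

**Corollary 1.** *In the real case, suppose $(X,Y,Z)$ satisfies P$(K)$ and $n\ge9K$. Let $r$ be the dimension of $(X,Y)$. Then*
$$E|\Delta_n(S_Z)-\Delta_G|\le\tfrac92\sqrt{rK/n}+42\,(rdq)^{1/4}.$$

The leading term involves only the genes being tested. The conditioning genes enter through $dq$, and $q\le e^{-n/K}$. For example, take the nonlinear network of section 2 with $L=1/2$, with $20{,}000$ genes and $10^5$ cells. For any pair of genes, conditioned on all the others, the bound is below $0.061$.

For counts we work one coordinate at a time. Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The next lemma is a form of the Hellinger process bound of Kabanov et al (1986), and we include a short proof.

**Lemma 3.** *Let $P$ and $Q$ have densities on $\mathbb R^r$. Let $h_j$ be the distance $h$ between their conditional laws of coordinate $j$ given the preceding coordinates. Then $d_{TV}(P,Q)^2\le10\sum_jE_Ph_j^2$.*

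**Theorem 2.** *In the lattice case, suppose $W$ satisfies St$(K,\varepsilon)$, $\lambda I\preceq\Gamma\preceq\Lambda I$, and $n\ge9K$. Then, for an absolute constant $C$,*
$$\delta_n\le C\sqrt r\Big(\varepsilon+\sqrt{K/n}+(n\lambda)^{-1/2}+(n^2\Lambda^2dq)^{1/4}\Big).$$

By (1), three times this bound controls $E|\Delta_n(S_Z)-\Delta_G|$. Applying the two theorems to blocks of cells also recovers the fixed-dimensional limit.

**Corollary 2.** *For every distribution in Proposition 1(b), $E|\Delta_n(S_Z)-\Delta_G|\to0$.*

This corollary also follows from classical local limit theorems. We record it to show that both of Chu's classes are covered. All our statements average over $S_Z$, and we do not claim a bound at each individual value $z$.

## 5 Number of cells and power of tests

Fix $K>1$. Let $\mathcal E_K(n,k)$ be the supremum of $E|\Delta_n(S_Z)-\Delta_G|$ over all distributions of $(X,Y,Z)\in\mathbb R\times\mathbb R\times\mathbb R^k$ that satisfy P$(K)$ in the real case.

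**Theorem 3.** *For $n\ge9K$ and $k\ge1$,*
$$1-e^{-kq}\ \le\ \mathcal E_K(n,k)\ \le\ 7\sqrt{K/n}+50\big((k+2)q\big)^{1/4}.$$
*Consequently, for any sequence $k_n\ge1$,*
$$\mathcal E_K(n,k_n)\to0\quad\text{if and only if}\quad k_n(1-1/K)^n\to0 .$$
*Moreover, $\liminf_n\sqrt n\,\inf_k\mathcal E_K(n,k)>0$. All these statements remain true if the supremum is restricted to distributions with bounded densities.*

For large $k$, the critical number of cells is thus
$$n^*=\frac{\log k}{\log\big(K/(K-1)\big)},$$
and the transition takes place in a window of bounded width. In the lower bound, each gene has a noise term that is switched off in a cell with probability $1-1/K$. The normal limit fails once some gene has its noise switched off in every cell. The upper bound shows that no distribution satisfying P$(K)$ can make it fail with more cells than that.

Theorem 1 also makes Chu's observation about the power of tests quantitative. Take $m$ independent bulk samples from a distribution satisfying P$(K)$. Concatenating the $i$th cells of all the samples preserves P$(K)$, and replaces $r,d$ by $mr,md$. The whole data set is therefore within
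$$\tfrac32\sqrt{mrK/n}+14(m^2rdq)^{1/4} \tag{2}$$
in total variation of one in which $S_Z$ has its true law and $S_U$ follows a normal linear regression on $S_Z$.

If the partial covariance of $X$ and $Y$ is zero, this regression model satisfies conditional independence. Any test with level $\alpha$ under that model then has power at most $\alpha$ plus (2). With $r=2$, $K=9$, $20{,}000$ genes, $10^8$ cells per sample and $1000$ samples, (2) is below $0.021$, even without measurement error.

## 6 Appendix: Proofs

We use the following standard facts, with KL denoting relative entropy.

- The inequalities $d_{TV}^2\le\mathrm{KL}/2$ (Pinsker) and $h^2\le\mathrm{KL}/2$.
- For a smooth positive density $p$, $\mathrm{KL}(p\,\|\,N(0,I))\le\frac12\int|y+\nabla\log p|^2p$ (Gross 1975).
- The inequality $\operatorname{Var}f\le c\,E(Df)^2$ holds with $c=1$ for the standard normal, $c=4$ for the standard exponential, and $c=\sigma^2$ for the Poisson law with mean $\sigma^2$. Such inequalities tensorize, and their constants add under convolution.
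- A binomial variable $J$ satisfies $P(J\le\lceil EJ\rceil)\ge1/2$ (Kaas and Buhrman 1980).
- For $\sigma\ge1$, the Poisson law with mean $\sigma^2$ has entropy $\frac12\log(2\pi e\sigma^2)+O(\sigma^{-2})$ (Evans and Boersma 1988).

**Proof of Proposition 1.** (a) This is the Stein kernel argument of Courtade et al (2019). Fix a unit vector $v$. By P$(K)$, the functional $\tilde Df\mapsto E[v^T\tilde Wf(W)]$ has norm at most $\sqrt K$ in $L^2$. It is therefore represented by a vector field $\tau$ with $\|\tau\|_2^2\le K$. Linear test functions give $E\tau=v$, so $\|\tau-v\|_2^2\le K-1$. Finally,
$$v^T\big(E[\tilde Wf]-E\tilde Df\big)=E\big[(\tau-v)^T(\tilde Df-E\tilde Df)\big],$$
and Cauchy–Schwarz gives the claim.

(b) Let $T_m$ be the sum of $m$ cells. Let $\nu$ be Lebesgue measure or counting measure, according to the case. For some $l$ and $\alpha>0$, the law of $T_l$ dominates $\alpha$ times the uniform law on a cube. In the real case take $l=2$, because the convolution of two bounded integrable functions is continuous. In the lattice case take $l=2d$ and a translate of $\{-1,0,1\}^d$.

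We can thus write $T_m=V_J+R$, where $J\sim\mathrm{Bin}(\lfloor m/l\rfloor,\alpha)$ and, given $(J,R)$, the vector $V_J$ is a sum of $J$ independent uniform points of the centered cube. Since $R=E[T_m\mid J,R]$, we have $E|R-ET_m|^2=O(m)$.

Let $Q$ be the cube with center $ET_m$ and half-side $m^{2/3}$. With probability tending to 1, $J\ge\alpha m/(2l)$ and $R\in Q$. For large $m$, the conditional density of $T_m$ on this event is bounded below on $Q$. Hence the law of $T_m$ dominates a positive multiple of $\nu|_Q$.

The singular part of this law has mass at most $P(J=0)$, and $P(T_m\in Q)\to1$. So there are sets $A=A_m\subset Q$, with $P(T_m\in A)\to1$, on which the law is at most a finite multiple of $\nu$. Put $f_A=E[f(T_m)\mid T_m\in A]$. The Poincaré inequality on the cube gives
$$\|(f-f_A)1_A\|_2\le C_m\|\tilde Df\|_2,$$
where tildes now refer to $T_m$.

For large $m$ we have $\|f-f_A\|_2\le3\operatorname{sd}f$. Also $\|\tilde T_m1_{A^c}\|_2\to0$, because $|\tilde T_m|^2$ is uniformly integrable. Splitting $E[\tilde T_m(f-f_A)]$ over $A$ and its complement shows that, for any $\eta\in(0,\frac12]$ and large $m$,
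$$|E[\tilde T_mf]|\le\eta\operatorname{sd}f+C_m\|\tilde Df\|_2 .$$
Apply this to $f-c^T\tilde T_m$ with $c=E\tilde Df$, and put $\rho=|E[\tilde T_mf]-c|$. We obtain
$$\rho\le\eta(\operatorname{sd}f+|c|)+C_m\operatorname{sd}\tilde Df .$$
Since $|c|\le\operatorname{sd}f+\rho$, it follows that $\rho\le4\eta\operatorname{sd}f+2C_m\operatorname{sd}\tilde Df$. □

**Proof of Lemma 1.** Put $c=\sqrt{K-1}$. Bessel's inequality gives $|E[\tilde Wu(W)]|\le\operatorname{sd}u(W)$ for every test function $u$. The Stein condition therefore implies
$$|E\tilde Du(W)|\le(1+\varepsilon)\operatorname{sd}u(W)+c\operatorname{sd}\tilde Du(W). \tag{3}$$

Let $g=\Sigma^{1/2}Df(S)=\sqrt n\,\tilde Df(S)$, and let $E_i$ denote integration over $W_i$. For $A\subset\{1,\dots,n\}$, the Hoeffding component of $f(S)$ is
$$f_A=\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i\,f(S).$$
Define $g_A$ in the same way. By symmetry, $\phi_j=\|f_A\|_2$ and $\psi_j=\|g_A\|_2$ depend only on $j=|A|$. By orthogonality,
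$$\sum_{j\ge1}\binom nj\phi_j^2=\operatorname{Var}f(S),\qquad\sum_{j\ge1}\binom nj\psi_j^2\le\|g\|_2^2. \tag{4}$$

Fix $i\notin A$ and the values of the cells in $A$. As a function of $W_i$, the sum $u=f_A+f_{A\cup\{i\}}$ is a finite signed combination of averages of translates of $f$. It is therefore a test function. Since $D$ commutes with these operations, $\sqrt n\,\tilde Du=g_A+g_{A\cup\{i\}}$. Apply (3) and take the $L^2$ norm over the cells in $A$. This gives
$$\psi_j\le(1+\varepsilon)\sqrt n\,\phi_{j+1}+c\,\psi_{j+1},\qquad j<n. \tag{5}$$

Let $R$ be the left side of the inequality in the lemma. By symmetry,
$$R=\sqrt n\,\big|E[\tilde W_1f(S)]-E\tilde Df(S)\big|.$$
The Stein condition for $u=f_\emptyset+f_{\{1\}}$ gives $R\le\varepsilon\sqrt n\,\phi_1+c\psi_1$. Iterating (5), for every $1\le l\le n$,
$$R\le\varepsilon\sqrt n\,\phi_1+(1+\varepsilon)\sqrt n\sum_{j=2}^lc^{j-1}\phi_j+c^l\psi_l. \tag{6}$$

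Put $N=n/K\ge9$, $L=\lceil N\rceil$ and $w_j=\binom njc^{-2j}$. The numbers $qw_j$ are the probabilities of $\mathrm{Bin}(n,1/K)$, and $q\le e^{-9}$. Hence
$$q\sum_{j=1}^Lw_j\ge\tfrac12-q\ge\tfrac49.$$
By (4), $\sum_{j=1}^Lw_j(c^j\psi_j)^2\le\|g\|_2^2$. So some $l\in\{1,\dots,L\}$ satisfies $c^l\psi_l\le\frac32\sqrt q\,\|g\|_2$. Use this $l$ in (6).

For $j<L$ we have $j<N$, and so
$$\frac{w_{j+1}}{w_j}=\frac{n-j}{(j+1)(K-1)}\ge\frac N{j+1}.$$
Thus $w_1/w_j\le j!/N^{j-1}$ for $j\le L$. For $3\le j\le L$ this is at most $6/N^2$. Indeed, in $\prod_{i=4}^j(i/N)$ the first factor is at most $4/9$, and only the factor $L/N\le10/9$ can exceed 1. It follows that
$$\sum_{j=2}^L\frac{w_1}{w_j}\le\frac2N+\frac{6(L-2)}{N^2}\le\frac8N .$$
Since $nc^{2j-2}/\binom nj=w_1/w_j$, Cauchy–Schwarz and (4) bound the first two terms of (6) by
$$\big(\varepsilon+(1+\varepsilon)\sqrt{8/N}\big)\operatorname{sd}f(S)\le a\operatorname{sd}f(S).\qquad\square$$

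**Proof of Lemma 2.** Let $\varphi_s$ be the $N(0,sI)$ density, and define
$$p_s(y)=E\varphi_s(y-V),\qquad M_s(y)=\frac{E[M\varphi_s(y-V)]}{p_s(y)},\qquad H_s(y)=\frac{E[H\varphi_s(y-V)]}{p_s(y)}.$$
These functions are smooth for $s>0$. By Jensen's inequality, the $L^2(p_s)$ norms of $M_s$ and $H_s$ are at most $\|M\|_2$ and $\|H\|_2$. Testing with $f=\varphi_s(y-\cdot)$ gives
$$\nabla p_s=\operatorname{div}(M_sp_s)-H_sp_s, \tag{7}$$
where the divergence is taken row by row.

*Step 1: two path measures.* Fix $0<\eta<t$ and put $\ell=t-\eta$. Under $Q$, let $(\beta_u)_{0\le u\le\ell}$ be a Brownian motion with initial density $p_t$. By the semigroup property,
$$L_u=p_{t-u}(\beta_u)/p_t(\beta_0)$$
is a positive martingale with mean 1. Let $dP=L_\ell\,dQ$. Integrating out $\beta_0$ shows that $\beta_u$ has density $p_{t-u}$ under $P$. Under $Q$, the endpoint $\beta_\ell$ has density $p_{2t-\eta}$.

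Put $N_u=M_{t-u}(\beta_u)$. The semigroup property also makes $L_uN_u$ a $Q$-martingale. Hence $N_u$ is a continuous $P$-martingale with $E_P|N_\ell|^2\le\|M\|_2^2$. Computing its quadratic variation by Itô's formula gives
$$\int_\eta^t\gamma(s)^2ds\le\|M\|_2^2,\qquad\text{where }\gamma(s)^2=\int|\nabla M_s|^2p_s. \tag{8}$$

*Step 2: the score where $M_s$ is small.* Fix $s$ with $\gamma(s)<\infty$. Put
$$w=\sqrt{p_s},\qquad\chi=(1-2|M_s|)_+,\qquad F=\chi wM_s .$$
Equation (7) says that $2\nabla w=w\operatorname{div}M_s+2M_s\nabla w-wH_s$. Therefore, almost everywhere,
$$2\chi\nabla w=\operatorname{div}F-wM_s\nabla\chi+\chi M_s\nabla w-\chi wH_s. \tag{9}$$
We have $|\nabla\chi|\le2|\nabla M_s|\,1\{|M_s|<\frac12\}$ almost everywhere, so
$$|wM_s\nabla\chi|\le w|\nabla M_s|,\qquad|\nabla F|\le w|\nabla M_s|+\tfrac12\chi|\nabla w| .$$

Write $\|\cdot\|$ for the norm of $L^2(dy)$. The Fisher information of $p_s$ is at most $d/s$, so $\|\nabla w\|<\infty$. Thus $F$ and $\nabla F$ are square integrable, and Plancherel's theorem gives $\|\operatorname{div}F\|\le\|\nabla F\|$. Taking norms in (9),
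$$2\|\chi\nabla w\|\le2\gamma(s)+\|\chi\nabla w\|+\|H\|_2 .$$
Since $\chi\ge\frac12$ where $|M_s|\le\frac14$, we obtain
$$\Big(\int_{|M_s|\le1/4}|\nabla\log p_s|^2p_s\Big)^{1/2}\le8\gamma(s)+4\|H\|_2. \tag{10}$$

*Step 3: stopping.* Let $\tau$ be the first time that $|N_u|\ge\frac14$, with $\tau=\infty$ if there is none. Doob's inequality gives $P(\tau\le\ell)\le4\|M\|_2$. By Girsanov's theorem, as in the entropy formula of Föllmer (1985), the relative entropy of $P$ with respect to $Q$ on $\mathcal F_{\tau\wedge\ell}$ is
$$\tfrac12E_P\int_0^{\tau\wedge\ell}|\nabla\log p_{t-u}(\beta_u)|^2du\le\tfrac12\big(8\|M\|_2+4\sqrt t\|H\|_2\big)^2 .$$
The inequality follows from (8) and (10). It also ensures that the stochastic integral in $\log L_{\tau\wedge\ell}$ has mean zero under $P$.

For a Borel set $A$, the event $\{\beta_\ell\in A,\ \tau>\ell\}$ belongs to $\mathcal F_{\tau\wedge\ell}$. Pinsker's inequality and the bound on $P(\tau\le\ell)$ give
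$$P(\beta_\ell\in A)-Q(\beta_\ell\in A)\le8\|M\|_2+2\sqrt t\|H\|_2 .$$
This bounds $d_{TV}(p_\eta,p_{2t-\eta})$. Let $\eta\to0$, and use the lower semicontinuity of total variation under weak convergence. □

**Proof of Theorem 1.** Replace $U$ by its linear regression residual on $Z$, and center and rescale both blocks. This changes neither the hypothesis nor $\delta_n$, so we may assume $ES=0$ and $\Sigma=I$.

For a law $\mu$ on $\mathbb R^r\times\mathbb R^k$ with second marginal $\mu_Z$, put
$$\delta(\mu)=d_{TV}(\mu,\ N(0,I_r)\otimes\mu_Z).$$
Then $\delta_n=\delta(\mathcal L(S))$, and $|\delta(\mu)-\delta(\mu')|\le2d_{TV}(\mu,\mu')$.

By Lemma 1, for each $j\le d$,
$$|E[\partial_jf(S)-S_jf(S)]|\le a\|f(S)\|_2+b\|\nabla f(S)\|_2 .$$
Apply the Hahn–Banach theorem to this functional of the pair $(f,\nabla f)$. It yields a scalar function $u_j$ and a vector function $m_j$ of $S$, with $\|u_j\|_2\le a$ and $\|m_j\|_2\le b$, such that
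$$E\,\partial_jf(S)=E[(S_j+u_j)f(S)]+E[m_j^T\nabla f(S)]. \tag{11}$$
Lemma 2 applies with $H_j=S_j+u_j$ and with $m_j^T$ as the rows of $M$. For $S'=S+\sqrt s\,G$ it gives
$$d_{TV}(\mathcal L(S),\mathcal L(S'))\le8b\sqrt d+(1+a)\sqrt{2sd}. \tag{12}$$

Let $p_s$ be the density of $S'$. Taking $f=\varphi_s(y-\cdot)$ in (11) gives a score representation of the kind used by Nourdin et al (2014):
$$S'_j+\partial_j\log p_s(S')=E\big[\sqrt s\,G_j-u_j-m_j^TG/\sqrt s\ \big|\ S'\big].$$
Since $G$ is independent of $S$, the right side has $L^2$ norm at most $\sqrt s+a+b/\sqrt s$. Apply the logarithmic Sobolev inequality in the first $r$ coordinates, with the others fixed, and average over the others. Pinsker's inequality gives
$$\delta(\mathcal L(S'))\le\tfrac12\sqrt r\,\big(a+\sqrt s+b/\sqrt s\big). \tag{13}$$

Choose $s=b\sqrt{r/d}$ and put $x=(rdb^2)^{1/4}$. Then $\sqrt{sd}=b\sqrt{r/s}=x$, $\sqrt{rs}\le x$ and $b\sqrt d\le x^2$. By (12) and (13),
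$$\delta_n\le\tfrac12a\sqrt r+x+16x^2+2\sqrt2(1+a)x .$$
If $a\le2$ and $x\le1/11$, the right side is at most $\frac12a\sqrt r+11x$. Otherwise that bound exceeds 1 and holds trivially. Finally, $11x\le14(rdq)^{1/4}$. □

**Proof of Lemma 3.** Let $p_j$ and $q_j$ be the conditional densities. Under $P$, put $y_j=\sqrt{q_j/p_j}$ and $R_j=y_1\cdots y_j$, with $R_0=1$. Given the preceding coordinates, $y_j-1$ has mean $-h_j^2$ and second moment at most $2h_j^2$.

Let $\psi(x)=(1-x)_+^2$. For $x,y\ge0$,
$$\psi(xy)\le\psi(x)+x\psi'(x)(y-1)+(y-1)^2 .$$
For $x\le1$ this holds because $\psi'$ is 2-Lipschitz. For $x>1$ it holds because $\psi(xy)\le\psi(y)$. As $|x\psi'(x)|\le\frac12$, induction gives $E_P\psi(R_r)\le\frac52\sum_jE_Ph_j^2$. The lemma follows from
$$d_{TV}(P,Q)=E_P(1-R_r^2)_+\le2\big(E_P\psi(R_r)\big)^{1/2}.\qquad\square$$

**Proof of Theorem 2.** We may assume $n\lambda\ge1$. Fix $j\le r$ and put $S^-=(S_1,\dots,S_{j-1},S_Z)$. Let $\ell$ be the best affine predictor of $S_j$ from $S^-$, and let $\sigma^2$ be the residual variance. Write $S_j-\ell=v^T(S-ES)$. Then $v_j=1$, and
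$$n\lambda\le n\lambda|v|^2\le\sigma^2\le n\Lambda .$$

*Step 1: an approximate Poisson identity.* Let $f$ depend only on $(S_j,S^-)$, with $|f|\le1$. The residual is uncorrelated with $S^-$, so $v^T\Sigma Df=\sigma^2D_jf$. Also $|Df|\le2\sqrt d$. Lemma 1, in the direction $\Sigma^{1/2}v$, gives
$$|E[(S_j-\ell)f-\sigma^2D_jf]|\le\sigma a\|f\|_2+\beta,\qquad\beta=2n\Lambda b\sqrt d .$$
Put $J=S_j-\lfloor\ell-\sigma^2\rfloor=S_j-\ell+\sigma^2+\theta$, where $\theta\in[0,1)$ is a function of $S^-$. Writing $f$ as a function of $(J,S^-)$, we get
$$|E[Jf(J,S^-)-\sigma^2f(J+1,S^-)]|\le(\sigma a+1)\|f\|_2+\beta. \tag{14}$$

*Step 2: comparison with the Poisson law.* We use a truncated form of the Poincaré argument of Kontoyiannis et al (2005). Let $p$ be the conditional mass function of $J$ given $S^-$, and let $\chi(i)=\min(1,i_+/\sigma^2)$. For $i\ge1$ put
$$A_i=\sqrt{ip(i)},\qquad B_i=\sigma\sqrt{p(i-1)},\qquad f(i,S^-)=\chi(i)^2\,\frac{A_i-B_i}{A_i+B_i}.$$
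Set $f=0$ for $i\le0$ and wherever this formula is undefined. The left side of (14) is then the finite number
$$\mathcal I=E\sum_{i\ge1}\chi(i)^2(A_i-B_i)^2 .$$
Since $p(i)\chi(i)^2\le A_i^2/\sigma^2$, we have $\|f\|_2^2\le\mathcal I/\sigma^2$. Thus $\mathcal I\le(a+1/\sigma)\sqrt{\mathcal I}+\beta$, which gives
$$\sqrt{\mathcal I}\le a+1/\sigma+\sqrt\beta .$$

Let $\nu$ be the Poisson mass function with mean $\sigma^2$. Apply its Poincaré inequality to $g=\chi\sqrt{p/\nu}$, using $\sigma^2\nu(i-1)=i\nu(i)$:
$$\operatorname{Var}_\nu g\le\sum_{i\ge1}\big(\chi(i)A_i-\chi(i-1)B_i\big)^2 .$$
The increments of $\chi$ are at most $\sigma^{-2}$, and $\sum_iB_i^2\le\sigma^2$. Hence $(E\operatorname{Var}_\nu g)^{1/2}\le\sqrt{\mathcal I}+1/\sigma$.

Now $\operatorname{Var}_\nu g$ is the squared distance in $\ell^2(\mathbb Z)$ from $\chi\sqrt p$ to the line spanned by $\sqrt\nu$. The mean squared distance from $\sqrt p$ to $\chi\sqrt p$ is
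$$E(1-\chi(J))^2\le E(S_j-\ell)^2/\sigma^4=\sigma^{-2}.$$
The squared distance from $\sqrt p$ to the line is $1-(\sum\sqrt{p\nu})^2\ge h^2(p,\nu)$. By the triangle inequality,
$$\big(Eh^2(p,\nu)\big)^{1/2}\le a+3/\sigma+\sqrt\beta. \tag{15}$$

*Step 3: comparison with the normal law.* Let $\nu^*$ be the law $\nu$ with uniform jitter added. Its differential entropy equals the entropy of $\nu$, and its variance is $\sigma^2+\frac1{12}$. The entropy expansion therefore gives, for every real $t$,
$$2h^2\big(\nu^*,N(\sigma^2+t,\sigma^2)\big)\le\mathrm{KL}\big(\nu^*\,\|\,N(\sigma^2+t,\sigma^2)\big)\le C(1+t^2)/\sigma^2. \tag{16}$$

Condition on $S_Z$ and on $S_i+\zeta_i$ for $i<j$. The conditional law of $J+\zeta_j$ is $p$ with jitter added. After the same integer translation, the corresponding conditional law under $\mathcal N_{S_Z}$ is $N(\sigma^2+t,\sigma^2)$, with
$$t=\theta-\sum_{i<j}v_i\zeta_i,\qquad Et^2\le2|v|^2 .$$
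Jitter preserves $h$ between lattice laws. By (15), (16) and $|v|^2/\sigma^2\le1/(n\lambda)$,
$$(Eh_j^2)^{1/2}\le a+\sqrt\beta+C(n\lambda)^{-1/2}.$$
Apply Lemma 3 for each value of $S_Z$, and average using Jensen's inequality. Since $\sqrt\beta=\sqrt3\,(n^2\Lambda^2dq)^{1/4}$, the theorem follows. □

**Proof of Corollary 2.** Given $\varepsilon$, choose $m$ by Proposition 1(b). Apply Theorem 1 or 2, with $r=d$, to the $\lfloor n/m\rfloor$ complete blocks of $m$ cells. Their sum, jittered in the lattice case, is within $C\sqrt d\,\varepsilon+o(1)$ of the normal law with matching moments.

Fewer than $m$ cells remain. Convolving with their law does not increase this distance, and it takes that normal law to within $o(1)$ of $N(ES,\Sigma)$. Since $\varepsilon$ is arbitrary, the joint distance from $N(ES,\Sigma)$ tends to 0.

The mean distance between conditional laws is at most twice the joint distance. Jittering $S_Z$ does not change the conditional law of $S_U$. The argument for (1) now completes the proof. □

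**Proof of Theorem 3.** The upper bound is Corollary 1 with $r=2$.

*The threshold.* Let $\xi=\sqrt K\,BG$, where $B\sim\mathrm{Bernoulli}(1/K)$ and $G\sim N(0,1)$ are independent. Then $\operatorname{Var}\xi=1$. For a test function $u$, apply the normal Poincaré inequality to the odd extension of $u-u(0)$ from each half-line. This gives $E(u(G)-u(0))^2\le Eu'(G)^2$. Hence
$$\operatorname{Var}f(\xi)\le\tfrac1KE\big(f(\sqrt KG)-f(0)\big)^2\le Ef'(\sqrt KG)^2\le K\,Ef'(\xi)^2 .$$
For $0<\eta<1$ and an independent standard normal $G'$, the variable $\xi^\eta=\sqrt{1-\eta^2}\,\xi+\eta G'$ thus has variance 1 and satisfies P$(K)$. It also has a bounded density.

Take independent $T\sim N(0,1)$, $V\sim N(0,\frac12)$ and copies $\xi_1^\eta,\dots,\xi_k^\eta$. Define
$$X=T+V,\qquad Y=T-V,\qquad Z_j=\xi_j^\eta+T/\sqrt k .$$
This is an invertible linear image of independent variables satisfying P$(K)$. So it satisfies P$(K)$, and it has a bounded density. The residual variance of the linear regression of $T$ on $Z$ is $\frac12$. The partial covariance of $X$ and $Y$ is therefore $\frac12-\frac12=0$, and $\Delta_G=0$.

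Consider the event
$$A_\eta=\Big\{\min_{j\le k}\Big|\frac{S_X+S_Y}{2\sqrt k}-S_{Z_j}\Big|\le\sqrt\eta\Big\}.$$
With probability $1-(1-q)^k$, some gene has $B=0$ in all $n$ cells. For such a gene, the difference in the display is $\eta$ times an $N(0,n)$ variable. Hence
$$\liminf_{\eta\to0}P(A_\eta)\ge1-(1-q)^k .$$

Now draw $S_X$ and $S_Y$ independently from their conditional laws given $S_Z$. The conditional density of $S_X$ is at most 1, because $S_X$ contains the independent normal summand $\sum_iV_i$. Given $S_Y$ and $S_Z$, the event $A_\eta$ confines $S_X$ to $k$ intervals of length $4\sqrt{k\eta}$. Its probability is thus at most $4k\sqrt{k\eta}$. Therefore
$$E\Delta_n(S_Z)\ge P(A_\eta)-4k\sqrt{k\eta}.$$
Letting $\eta\to0$ gives $\mathcal E_K(n,k)\ge1-(1-q)^k\ge1-e^{-kq}$. Together with the upper bound, this proves the equivalence.

*The rate.* Choose $\alpha\in(0,1)$ with $1+3\alpha^2\le K$. Let $T=\alpha(T_0-1)+\sqrt{1-\alpha^2}\,G$, where $T_0$ is standard exponential. Let $V$ and $Z$ be standard normal, with $T_0,G,V,Z$ independent. Put $X=T+V$ and $Y=T-V$. Then $(X,Y,Z)$ satisfies P$(K)$, has a bounded density, and has $\Delta_G=0$.

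The characteristic function $\phi_n$ of $n^{-1/2}\sum_iT_i$ satisfies, for fixed $u$,
$$\log\phi_n(u)=-u^2/2-i\alpha^3u^3/(3\sqrt n)+O(1/n).$$
The mean of $\exp\big(i(S_X+S_Y)/\sqrt n\big)$ is $\phi_n(2)$ under the joint law, and $e^{-1}\phi_n(1)^2$ under the product of the marginals. Their difference has modulus $(2e^{-2}\alpha^3+o(1))/\sqrt n$. Since $Z$ is independent of $(X,Y)$, it follows that $\Delta_n\ge(e^{-2}\alpha^3+o(1))/\sqrt n$, uniformly in $k$. □

## Reference

- "A dimension-free bound for the entropic central limit theorem" (2026), arXiv:2612.22618.
- Barbour, A., Luczak, M., & Xia, A. (2018), "Multivariate approximation in total variation, II: discrete normal approximation", *Annals of Probability* **46**.
- Bate, D., & Weigt, J. (2025), "Alberti representations and rectifiability of metric spaces", arXiv:2501.02948.
- Bizeul, P., Klartag, B., & Lehec, J. (2026), "Presenting a proof of the Kannan–Lovász–Simonovits conjecture", arXiv:2610.05474.
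- Chu, T. (2004), "Limitations of statistical learning from gene expression data".
- Chu, T., Glymour, C., Scheines, R., & Spirtes, P. (2003), "A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays", *Bioinformatics* **19**.
- Courtade, T., Fathi, M., & Pananjady, A. (2019), "Existence of Stein kernels under a spectral gap, and discrepancy bounds", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **55**.
- Cromwell, J., & Venker, M. (2026), "A central limit theorem for random variables under a constraint", arXiv:2611.08446.
- De Philippis, G., Gennaioli, L., Pigati, A., & Rindler, F. (2026), "Scale-invariant bounds on thin sets for measures satisfying a first-order PDE and the anisotropic Michael–Simon inequality", arXiv:2609.34573.
- De Philippis, G., & Rindler, F. (2016), "On the structure of A-free measures and applications", *Annals of Mathematics* **184**.
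- Dembo, A., Kagan, A., & Shepp, L. (2001), "Remarks on the maximum correlation coefficient", *Bernoulli* **7**.
- Deng, C., Wang, L., & Xu, L. (2026), "Quantitative bounds for high dimensional entropic CLT", arXiv:2604.05861.
- Dey, P., & Terlov, G. (2023), "Stein's method for conditional central limit theorem", *Annals of Probability* **51**.
- Evans, R., & Boersma, J. (1988), "The entropy of a Poisson distribution", *SIAM Review* **30**.
- Fan, S., Gong, M., & Zhang, K. (2024), "On the recoverability of causal relations from temporally aggregated i.i.d. data", *Proceedings of ICML*.
- Föllmer, H. (1985), "An entropy approach to the time reversal of diffusion processes", in *Stochastic Differential Systems*, Springer.
- Gross, L. (1975), "Logarithmic Sobolev inequalities", *American Journal of Mathematics* **97**.
- Holst, L. (1979), "Two conditional limit theorems with applications", *Annals of Statistics* **7**.
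- Janson, S. (2001), "Moment convergence in conditional limit theorems", *Journal of Applied Probability* **38**.
- Johnson, O., & Barron, A. (2004), "Fisher information inequalities and the central limit theorem", *Probability Theory and Related Fields* **129**.
- Kaas, R., & Buhrman, J. (1980), "Mean, median and mode in binomial distributions", *Statistica Neerlandica* **34**.
- Kabanov, Yu., Liptser, R., & Shiryaev, A. (1986), "On the variation distance for probability measures defined on a filtered space", *Probability Theory and Related Fields* **71**.
- Klein, T., Lagnoux, A., & Petit, P. (2019), "A conditional Berry–Esseen inequality", arXiv:1901.09911.
- Kontoyiannis, I., Harremoës, P., & Johnson, O. (2005), "Entropy and the law of small numbers", *IEEE Transactions on Information Theory* **51**.
- Luo, G., Sun, B., & Zhang, K. (2026), "On the recoverability of causal relations from bulk gene expression data", arXiv:2606.00568.
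- Maitre, T. (2026), "Improved bounds for the entropic central limit theorem in the log-concave case", arXiv:2610.31493.
- Nourdin, I., Peccati, G., & Swan, Y. (2014), "Entropy and the fourth moment phenomenon", *Journal of Functional Analysis* **266**.
- Steck, G. (1957), "Limit theorems for conditional distributions", *University of California Publications in Statistics* **2**.
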